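# A Sharp Threshold for Minimum Weight Packing of Arborescences with Matroids Close to a Direct Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szigeti and Tanigawa solved the minimum weight reachability-based matroid-restricted packing problem when the restricting matroid is a direct sum of matroids on the in-stars. We determine how far this hypothesis can be relaxed in terms of the *coupling* of the matroid, the largest connectivity of a union of in-stars. Direct sums have coupling zero. With coupling one the problem remains polynomial. With coupling two it needs exponentially many oracle queries, even for one spanning arborescence with 0/1 weights, or for two spanning arborescences without weights. In contrast, the unweighted problem for one spanning arborescence is polynomial for every fixed coupling. We also obtain the same threshold for extended formulations of packings of spanning arborescences. For fixed coupling, we determine up to a constant factor the additive violation of the matroid that a polynomial algorithm must allow.

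## 1 Introduction

Throughout, $D=(V+s,A)$ is a loopless digraph in which no arc enters the root $s$. We put $n=|V|$ and $m=|A|$. An arc with tail $s$ is a *root arc*. For $S\subseteq A$ and $X\subseteq V$, let $S_X$ consist of the arcs of $S$ whose head is in $X$. The set $A_v$ is the *in-star* of $v$. A matroid on $A$ is *decomposable* if it is a direct sum of matroids on the in-stars. Matroids are given by independence oracles.

Consider a matroid $\mathcal M_1$ on the root arcs and a matroid $\mathcal M_2$ on $A$. A *packing* is a family of arc-disjoint, not necessarily spanning, arborescences rooted at $s$. It is

- *$\mathcal M_1$-reachability-based* if, for every $v\in V$, the first arcs of its $s$–$v$ paths form a base of the restriction of $\mathcal M_1$ to the root arcs from which $v$ can be reached in $D$;
- *$\mathcal M_2$-restricted* if its arc set is independent in $\mathcal M_2$.

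A packing with both properties is *feasible*. Our starting point is the following result of Szigeti and Tanigawa [19, Theorem 4.8]; see also [13].

**Theorem 1.1.** *If $\mathcal M_2$ is decomposable, then for any arc weights one can find a minimum weight feasible packing, or conclude that none exists, in polynomial time.*

A *$k$-arborescence* is the arc set of a packing of $k$ spanning arborescences. Suppose that $\mathcal M_1$ is uniform of rank $k$ and every vertex of $V$ can be reached from at least $k$ root arcs. Then, by Edmonds' theorem [6], the $k$-arborescences are exactly the arc sets of the reachability-based packings. All our lower bounds hold in this special case.

Decomposability is also assumed by Frank [7] and by Bernáth and T. Király [3]. It cannot simply be dropped, since a partition matroid on the out-stars encodes Hamiltonian paths. We ask what happens when $\mathcal M_2$ is nearly decomposable. For a matroid $\mathcal M=(A,r)$, define

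$$\lambda(X):=r(A_X)+r(A_{V-X})-r(A),\qquad \kappa(\mathcal M):=\max_{X\subseteq V}\lambda(X).$$

We call $\kappa(\mathcal M)$ the *coupling* of $\mathcal M$. It vanishes exactly for decomposable matroids. Theorem 2.2 will show that, up to a constant factor, it is the maximum-norm distance from $r$ to the nearest decomposable rank function.

Let $P(\mathcal M)$ be the independence polytope of $\mathcal M$, and let $P_k(D,\mathcal M)$ be the convex hull of the incidence vectors of the independent $k$-arborescences. The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in a linear description of a polytope that projects onto $P$.

Theorem 1.1 extends by one step.

**Theorem 1.2.** *Suppose that $\kappa(\mathcal M_2)\le1$.*

*(a) A minimum weight feasible packing can be found, if one exists, in polynomial time with at most $n$ applications of Theorem 1.1.*

*(b) $\operatorname{xc}(P_k(D,\mathcal M_2))=O\big(n^2(m+\operatorname{xc}(P(\mathcal M_2)))\big)$ for every $k$.*

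Our main result is that it does not extend by two.

**Theorem 1.3.** *Let $t\ge1$. Consider the following problems, restricted to matroids with $\kappa(\mathcal M_2)\le2$.*

*(a) Compute the minimum weight of an independent $1$-arborescence, where $n=2t$ and the weights are $0$ or $1$.*

*(b) Decide whether an independent $k$-arborescence exists, where $k\ge2$ is any fixed integer and $n=5t$.*

*(c) Decide whether an independent $2t$-arborescence exists, where $n=2t+3$ and all in-stars but two consist of coloops.*

*For each problem, every randomized algorithm with error probability at most $1/3$ makes at least $2^t/3$ queries in expectation on some instance. With $t$ as part of the input, each problem is NP-hard if the oracle is supplied as a Boolean circuit.*

In the hard instances, the rank of every set differs by at most one from its rank in a decomposable partition matroid. Theorem 1.2(b) also fails at coupling two, and does so for explicit binary matroids.

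**Theorem 1.4.** *For every $k\ge2$ there are a digraph $D$ with $n=2k+1$ and $m=O(k^2)$, and a binary matroid $\mathcal M_2$ with $\kappa(\mathcal M_2)\le2$, such that $\operatorname{xc}(P(\mathcal M_2))=k^{O(1)}$ and $\operatorname{xc}(P_k(D,\mathcal M_2))=2^{\Omega(k)}$.*

The weights in Theorem 1.3(a) and the condition $k\ge2$ in Theorem 1.3(b) are both needed.

**Theorem 1.5.** *Given an integer $w\ge\kappa(\mathcal M_2)$, one can find an independent $1$-arborescence, or conclude that none exists, in time $(m+1)^{12w}\operatorname{poly}(n,m)$.*

Thus the oracle complexity for $k$-arborescences is settled for every fixed $k$ and every fixed bound $w$ on the coupling.

| | $w\le 1$ | $w\ge2$ |
|---|---|---|
| $k=1$, existence | polynomial | polynomial |
| $k=1$, minimum weight | polynomial | exponential |
| $k\ge2$, existence or minimum weight | polynomial | exponential |

Beyond the threshold one may allow the output to be slightly dependent. The *nullity* of an arc set is its size minus its rank in $\mathcal M_2$.

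**Theorem 1.6.** *Fix an integer $w\ge2$, and consider instances with $\kappa(\mathcal M_2)\le w$ that have a feasible packing. Let $\mathrm{OPT}$ be the minimum weight of such a packing.*

*(a) An $\mathcal M_1$-reachability-based packing of weight at most $\mathrm{OPT}$ and nullity at most $4w$ can be found in polynomial time.*

*(b) Finding one of weight at most $\mathrm{OPT}$ and nullity less than $\lfloor w/2\rfloor$, with probability at least $2/3$, requires $2^{\Omega(n)}$ queries in the worst case. This holds for $k$-arborescences, for each fixed $k\ge1$.*

Later work, such as that of Hörsch and Szigeti [9], extended weighted reachability-based packing to mixed hypergraphs. We know of no earlier study of the problem under bounded coupling. The closest lower bounds concern general matroids: exact matroid intersection [8] and three-matroid intersection [5] both need exponentially many queries. Those proofs use paving matroids and do not control the coupling. For general three-matroid intersection, Linhares, Olver, Swamy and Zenklusen [14] obtain a multiplicative violation and explain why a small additive one is unattainable.

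Hiding a single base from the oracle is an idea of Lovász [15] and of Jensen and Korte [10], and Seymour [18] used it with spikes. We carry it out within distance one of a decomposable matroid. Theorem 1.4 is a reduction to a theorem of Jia, Svensson and Yuan [11]. For standard facts on matroids we refer to [16, 17].

## 2 Comparing a Matroid with Direct Sums

In this section $\mathcal M=(A,r)$ is arbitrary. We write $r(S\mid T):=r(S\cup T)-r(T)$. By submodularity, this is subadditive in $S$ and non-increasing in $T$.

### 2.1 Splitting along a vertex set

For $X\subseteq V$, let
$$\mathcal M^X:=(\mathcal M|A_X)\oplus(\mathcal M/A_X).$$
Every independent set of $\mathcal M^X$ is independent in $\mathcal M$. The last assertion of the next lemma is the familiar description of independence in a 2-sum.

**Lemma 2.1.** *Let $B$ be independent in $\mathcal M$, let $X\subseteq V$, and let $Y=V-X$. Then*
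$$\big(|B_Y|-r(B_Y\mid A_X)\big)+\big(|B_X|-r(B_X\mid A_Y)\big)\le\lambda(X).\tag{1}$$
*In particular, if $\lambda(X)\le1$, then $B$ is independent in $\mathcal M^X$ or in $\mathcal M^Y$.*

*Proof.* Submodularity gives $r(A_X\cup B_Y)+r(B_X\cup A_Y)\ge r(A)+|B|$, which rearranges to (1). Both terms on the left of (1) are non-negative integers. If $\lambda(X)\le1$, one of them is zero. □

### 2.2 Splitting along an ordering

Let $<$ be a linear order on $V$, and write $S_{<v}$ for $S_{\{u:\,u<v\}}$. The function
$$r^<(S):=\sum_{v\in V}r(S_v\mid A_{<v})$$
is the rank function of the decomposable matroid $\bigoplus_v(\mathcal M/A_{<v})|A_v$.

**Theorem 2.2.** *For every linear order on $V$ and every $S\subseteq A$,*
$$r^<(S)\le r(S)\le r^<(S)+4\kappa(\mathcal M).$$

Conversely, if $r$ is everywhere within $d$ of a decomposable rank function, then $\kappa(\mathcal M)\le3d$ by the definition of $\lambda$. Theorem 2.2 is analogous to the known fact that a matrix is close in rank to a diagonal one if all its submatrices avoiding the diagonal have small rank (see [12]).

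*Proof.* The first inequality follows from $r(S)=\sum_v r(S_v\mid S_{<v})$. Since $r^<$ is monotone, it suffices to prove the second for an independent set $B$.

Fix $X\subseteq V$, put $Y=V-X$, and let $v\in Y$. The difference
$$r(A_v\mid T)-r(B_v\mid T)=r(A_v\mid T\cup B_v)$$
is non-increasing in $T$. Hence
$$\begin{aligned}
r(B_v\mid A_{<v})&\ge r(B_v\mid A_X\cup A_{<v})\\
&\ge r(B_v\mid A_X)-r(A_v\mid A_X)+r(A_v\mid A_X\cup A_{<v}).
\end{aligned}$$
We sum the last expression over $v\in Y$. Its first terms add up to at least $r(B_Y\mid A_X)$, which is at least $|B_Y|-\lambda(X)$ by (1). Its third terms telescope to $r(A)-r(A_X)$. Therefore
$$\sum_{v\in Y}r(B_v\mid A_{<v})\ge |B_Y|-\lambda(X)-\sum_{v\in Y}r(A_v\mid A_X)+r(A)-r(A_X).\tag{2}$$

Now choose $X$ uniformly at random among the subsets of $V$. Since $X-v$ is independent of the event $v\in X$,
$$\mathbb E\sum_{v\notin X}r(A_v\mid A_X)=\mathbb E\sum_{v\in X}r(A_v\mid A_{X-v})\le\mathbb E\,r(A_X).\tag{3}$$
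For the inequality, replace $X-v$ by the set of vertices of $X$ preceding $v$. No term decreases, and the sum then telescopes.

Since $X$ and $Y$ have the same distribution, $2\,\mathbb E\,r(A_X)-r(A)=\mathbb E\,\lambda(X)$. Taking expectations in (2) and using (3), we get
$$\tfrac12 r^<(B)\ge\tfrac12|B|-2\,\mathbb E\,\lambda(X)\ge\tfrac12|B|-2\kappa(\mathcal M).\qquad\square$$

## 3 Minimum Weight Packing: Coupling One

### 3.1 Algorithm

Repeated use of Lemma 2.1 could produce exponentially many matroids. The next lemma shows that one of the two branches always stops at once. It reflects the series-or-parallel structure of crossing 2-separations [4, 1], and we prove it directly.

**Lemma 3.1.** *If $\kappa(\mathcal M)\le1$, then one can construct in polynomial time at most $n$ decomposable matroids such that a set is independent in $\mathcal M$ if and only if it is independent in at least one of them. Each is a direct sum of at most $n$ minors of $\mathcal M$.*

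*Proof.* Call $v$ *coupled* if $\lambda(v)=1$. If at most one vertex is coupled, then all in-stars but one are separators. So is the last one, and $\mathcal M$ is decomposable.

Otherwise let $b$ be coupled. By Lemma 2.1 we may replace $\mathcal M$ by $\mathcal M^{\{b\}}$ and $\mathcal M^{V-b}$. In both, $A_b$ is a separator. Since taking minors does not increase connectivity, both have coupling at most one and fewer coupled vertices than $\mathcal M$. We show that one of them is decomposable.

For disjoint $X,Y\subseteq V$, let
$$\sqcap(X,Y):=r(A_X)+r(A_Y)-r(A_{X\cup Y}).$$
This is symmetric and monotone in each argument, and its values are $0$ or $1$. If $u$ is coupled and $v\ne u$, then expanding the definitions gives
$$\sqcap(v,V-u-v)-\sqcap(u,v)=\lambda(\{u,v\})-\lambda(u)\le0.\tag{4}$$

Suppose first that $\sqcap(b,v)=0$ for all $v\neq b$. By (4) with $u=b$, we have $\sqcap(v,V-b-v)=0$ for all $v\ne b$. Thus $\mathcal M^{V-b}$ is decomposable.

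Suppose next that $\sqcap(b,z)=1$ for some $z\neq b$. For each coupled $u\notin\{b,z\}$, (4) with $v=b$ gives
$$\sqcap(u,b)\ge\sqcap(b,V-u-b)\ge\sqcap(b,z)=1.$$
So $\sqcap(u,b)=\lambda(u)$ for all $u\ne b$. The connectivity of $A_u$ in $\mathcal M/A_b$ equals $\lambda(u)-\sqcap(u,b)=0$. Thus $\mathcal M^{\{b\}}$ is decomposable.

We output a decomposable one of the two matroids and repeat with the other. There are at most $n-1$ splitting steps, and so at most $n$ outputs. Every matroid that occurs is a direct sum of explicitly known minors of $\mathcal M$ on unions of in-stars, so it has a polynomial oracle. □

*Proof of Theorem 1.2(a).* Apply Lemma 3.1 to $\mathcal M_2$, apply Theorem 1.1 to each resulting matroid, and return the lightest packing found. □

### 3.2 An extended formulation

Extension complexity does not increase under taking faces or projections, and it is subadditive under products and intersections. By Balas' theorem [2], the convex hull of polytopes $P_1,\dots,P_\ell$ has extension complexity at most $\sum_i(\operatorname{xc}(P_i)+1)$.

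*Proof of Theorem 1.2(b).* Let $\mathcal M'$ be one of the matroids obtained from $\mathcal M_2$ by Lemma 3.1. Write $\partial(X)$ for the set of arcs entering $X$. Since $\mathcal M'$ is decomposable,
$$P_k(D,\mathcal M')=\{x\in P(\mathcal M'):\ x(A_v)=k\ \ \forall v\in V,\quad x(\partial(X))\ge k\ \ \forall\,\emptyset\ne X\subseteq V\}.$$
This is [19, Theorem 3.3] with $\mathcal M_1$ uniform of rank $k$, after truncating each in-star to rank $k$. (If some in-star has smaller rank, or there are fewer than $k$ root arcs, both sides are empty.)

The cut inequalities say that $x$ supports an $s$–$v$ flow of value $k$ for every $v$. With flow variables, this takes $O(nm)$ inequalities. The independence polytope of a minor of $\mathcal M_2$ is a projection of a face of $P(\mathcal M_2)$, so $\operatorname{xc}(P(\mathcal M'))\le n\operatorname{xc}(P(\mathcal M_2))$. Finally, $P_k(D,\mathcal M_2)$ is the convex hull of at most $n$ polytopes $P_k(D,\mathcal M')$, and Balas' theorem applies. □

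## 4 Minimum Weight Packing: Coupling Two

### 4.1 The matroids

Let $h\ge1$. Let $L_1,\dots,L_p$ be subsets of distinct in-stars, each with more than $h$ arcs, and let $E$ be their union. For $S\subseteq E$, define
$$q(S):=\sum_{j=1}^p\min\{|S\cap L_j|,h\},\qquad r_0(S):=\min\{|S|,\ q(S)+1,\ ph\}.$$
Here $q$ is the rank function of a partition matroid. Its union with the uniform matroid of rank one, truncated to rank $ph$, has rank function $r_0$. When $h=1$ and all $|L_j|=2$, this is the free tipless spike.

Call $H\subseteq E$ *balanced* if $|H\cap L_j|=h$ for all $j$. A *code* is a family of balanced sets in which any two distinct members $H,H'$ satisfy $|H-H'|\ge2$. For a code $\mathcal G$, let
$$r_{\mathcal G}(S):=\begin{cases}r_0(S)-1&\text{if }S\in\mathcal G,\\ r_0(S)&\text{otherwise.}\end{cases}$$

**Lemma 4.1.** *For every code $\mathcal G$, the function $r_{\mathcal G}$ is a matroid rank function with $|r_{\mathcal G}-q|\le1$. The matroid $\mathcal M_{\mathcal G}$ on $A$ obtained by adding the arcs of $A-E$ as coloops has coupling at most two.*

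*Proof.* Let $H\in\mathcal G$, $e\in H$ and $f\in E-H$. We have $q(H-e+f)\ge ph-1$, and $H-e+f\notin\mathcal G$ because $\mathcal G$ is a code. Hence
$$r_{\mathcal G}(H-e)=r_{\mathcal G}(H)=ph-1,\qquad r_{\mathcal G}(H-e+f)=r_{\mathcal G}(H+f)=ph.\tag{5}$$
It follows that adding an element to any set increases $r_{\mathcal G}$ by $0$ or $1$. Also $r_{\mathcal G}(\emptyset)=0$. It remains to check that
$$r_{\mathcal G}(S+e)+r_{\mathcal G}(S+f)\ge r_{\mathcal G}(S)+r_{\mathcal G}(S+e+f)$$
for distinct $e,f\notin S$. If neither $S+e$ nor $S+f$ is in $\mathcal G$, this follows from the submodularity of $r_0$. Otherwise both sides equal $2ph-1$ by (5).

Since $q\le r_0\le q+1$, we have $|r_{\mathcal G}-q|\le1$. The set $E$ is not balanced, so $r_{\mathcal G}(E)=ph$. Coloops do not affect $\lambda$, and therefore
$$\lambda(X)\le (q(E_X)+1)+(q(E_{V-X})+1)-ph=2.\qquad\square$$

### 4.2 The query bounds

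Let $D_0$ be a rooted digraph with a vertex $z\neq s$ that no arc leaves. Its *$k$-completion* is obtained by adding $k$ parallel arcs from $z$ to every other non-root vertex.

**Lemma 4.2.** *Every $k$-arborescence of the $k$-completion contains $k$ arc-disjoint $s$–$z$ paths of $D_0$. Conversely, any $k$ such paths can be extended to a $k$-arborescence using only added arcs.*

*Proof.* Each spanning arborescence contains an $s$–$z$ path, and this path uses no arc leaving $z$. Conversely, extend the $i$-th path by the $i$-th copy of $zv$ for every vertex $v$ that it misses. □

*Proof of Theorem 1.3.* For each problem we construct a digraph, sets $L_1,\dots,L_p$ with union $E$, a code $\mathcal H$ with $|\mathcal H|\ge2^t$, and a family of *admissible* arc sets, such that:

$(*)$ Every admissible set contains a member of $\mathcal H$. Every $H\in\mathcal H$ equals $B\cap E$ for some admissible set $B$.

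*Construction (a).* For $i=1,\dots,t$, take vertices $u_i,v_i$, arcs $su_i,sv_i$ of weight one, and arcs $u_iv_i,v_iu_i$ of weight zero. The sets $L_j$ are the $2t$ in-stars, and $h=1$.

Every $1$-arborescence has weight at least $t$. Equality holds exactly when it consists of $\{su_i,u_iv_i\}$ or $\{sv_i,v_iu_i\}$ for each $i$. These $2^t$ sets form a code $\mathcal H$, and we declare them to be the admissible sets. The set of all root arcs is balanced and is not in $\mathcal H$, so an independent $1$-arborescence exists in all the instances below.

*Construction (b).* Take vertices $a,b,u,v,z$, the arcs
$$sa,\ sb,\quad au,\ bu,\ av,\ bv,\quad uz,\ vz,$$
and $k-2$ parallel arcs $sz$. Form the $k$-completion, and take $t$ copies of it that share only $s$. The sets $L_j$ are the copies of $\{au,bu\}$ and $\{av,bv\}$, and $h=1$. The admissible sets are the $k$-arborescences.

In each copy, exactly $k$ arcs leave $s$ and exactly $k$ arcs enter $z$. Hence $k$ arc-disjoint $s$–$z$ paths meet $E$ in $\{au,bv\}$ or in $\{av,bu\}$, and both cases occur. Let $\mathcal H$ consist of the $2^t$ sets that choose one of these pairs in each copy. This is a code, and $(*)$ follows from Lemma 4.2.

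*Construction (c).* Let $k=2t$. Take vertices $a_1,\dots,a_k,u,v,z$, the arcs $sa_i,a_iu,a_iv$ for all $i$, and $t$ parallel copies of each of $uz$ and $vz$. Form the $k$-completion. Put $L_1=\{a_iu:i\le k\}$, $L_2=\{a_iv:i\le k\}$ and $h=t$. The admissible sets are the $k$-arborescences.

The systems of $k$ arc-disjoint $s$–$z$ paths meet $E$ exactly in the sets
$$\{a_iu:i\in I\}\cup\{a_iv:i\notin I\},\qquad I\subseteq\{1,\dots,2t\},\ |I|=t.$$
These form a code $\mathcal H$ of size $\binom{2t}{t}\ge2^t$, and $(*)$ follows from Lemma 4.2. All arcs outside the in-stars of $u$ and $v$ lie in $A-E$, so they are coloops.

*The lower bound.* Let $\mathcal G\subseteq\mathcal H$ and $\mathcal M_2=\mathcal M_{\mathcal G}$. A balanced set is independent if and only if it is not in $\mathcal G$. By $(*)$, an independent admissible set exists if and only if $\mathcal G\ne\mathcal H$. So in each of the three problems, an algorithm must distinguish $\mathcal M_{\mathcal H}$ from $\mathcal M_{\mathcal H-\{H\}}$ for every $H\in\mathcal H$.

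Run the algorithm on these two matroids with the same random bits. With probability at least $1/3$ both answers are correct, and then they differ. The two oracles differ only on sets $S$ with $S\cap E=H$. Hence the run on $\mathcal M_{\mathcal H}$ queries such a set with probability at least $1/3$. Summing over $H$, the expected number of queries on $\mathcal M_{\mathcal H}$ is at least $|\mathcal H|/3\ge 2^t/3$.

*NP-hardness.* In (a) and (b), the members of $\mathcal H$ are naturally indexed by $\{0,1\}^t$. In (c), so are the members for which $I$ contains exactly one element of each pair $\{2i-1,2i\}$. Given a CNF formula in $t$ variables, obtain $\mathcal G$ from $\mathcal H$ by removing the members indexed by satisfying assignments. A circuit testing independence in $\mathcal M_{\mathcal G}$ can be built in polynomial time, and $\mathcal G\ne\mathcal H$ if and only if the formula is satisfiable. □

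### 4.3 The polytope

Let $G_k$ be the complete bipartite graph $K_{k,k}$ with each edge replaced by a red edge and a blue edge. Jia, Svensson and Yuan [11, Theorem 1.2] proved that the convex hull of the perfect matchings of $G_k$ with an odd number of red edges has extension complexity $2^{\Omega(k)}$. A parallel extension of a binary spike imposes this parity condition.

*Proof of Theorem 1.4.* Take vertices $a_1,\dots,a_k,u_1,\dots,u_k,z$ and the arcs $sa_i$ and $u_jz$ for all $i,j$. Add a set $E$ consisting of one red and one blue arc $a_iu_j$ for all $i,j$. Let $D$ be the $k$-completion.

Let $\varepsilon_0,\dots,\varepsilon_k$ be a basis of $\mathbb F_2^{k+1}$. Assign $\varepsilon_j$ to the blue arcs entering $u_j$, and $\varepsilon_j+\varepsilon_0$ to the red ones. On $E$, let $\mathcal M_2$ be represented by the images of these vectors modulo $\varepsilon:=\varepsilon_1+\dots+\varepsilon_k$. The other arcs are coloops. The set $E$ has rank $k$, and the arcs of $E$ entering any $\ell$ of the vertices $u_j$ have rank at most $\ell+1$. So $\kappa(\mathcal M_2)\le2$.

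Call a subset of $E$ a *transversal* if it has exactly one arc entering each $u_j$. Its vectors are linearly independent in $\mathbb F_2^{k+1}$, and they span $\varepsilon$ if and only if the number of red arcs is even. Thus a transversal is independent in $\mathcal M_2$ if and only if it has an odd number of red arcs.

By Lemma 4.2, every $k$-arborescence $B$ contains a perfect matching of $G_k$. If $B$ is independent, then $|B\cap E|\le k$, so $B\cap E$ is this matching and has an odd number of red arcs. By the same lemma, every such matching arises in this way. Hence $P_k(D,\mathcal M_2)$ projects onto the polytope of [11], which gives the lower bound.

To bound $\operatorname{xc}(P(\mathcal M_2))$ we may ignore the coloops. The independent subsets of $E$ are of two kinds.

Those that enter every $u_j$ are the transversals with an odd number of red arcs. They correspond to the source–sink paths of an acyclic digraph with $O(k^2)$ arcs that records the parity after each $j$. Their convex hull is therefore a projection of a flow polytope of polynomial size.

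A set that misses some $u_j$ does not span $\varepsilon$, so it is independent exactly when its vectors are independent in $\mathbb F_2^{k+1}$. This means that no two of its arcs have the same head and colour, and at most one head receives both colours. Once we specify a missed head and a head allowed to receive both colours, these sets are the independent sets of a partition matroid.

There are $O(k^2)$ such choices, so Balas' theorem gives $\operatorname{xc}(P(\mathcal M_2))=k^{O(1)}$. □

## 5 Packing under Bounded Coupling

In this section $r$ is the rank function of $\mathcal M_2$, and $\kappa(\mathcal M_2)\le w$.

### 5.1 One arborescence without weights

Let $T$ be a $1$-arborescence, and let $R\subseteq A-T$ be a set of arcs with distinct heads. We write $T[R]$ for the set obtained from $T$ by inserting each arc of $R$ in place of the arc with the same head.

**Lemma 5.1.** *If $T$ and $R$ are independent and $|R|>4w$, then $T[R']$ is independent for some nonempty $R'\subseteq R$.*

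*Proof.* Suppose not. Write $T=\{f_v:v\in V\}$ and $R=\{e_v:v\in U\}$, indexing arcs by their heads. Every $e_v$ is spanned by $T$, since otherwise $T[\{e_v\}]$ would be independent. Define a digraph $G$ on $U$, with loops allowed, that has an arc $vu$ whenever $f_u$ lies in the fundamental circuit of $e_v$ with respect to $T$.

Suppose that $G$ has a directed cycle, and let $U'$ be the vertex set of a shortest one. Then $G[U']$ has no arcs besides those of the cycle. So the bipartite exchange graph between $R_{U'}$ and $T_{U'}$ has exactly one perfect matching. An exchange with a unique perfect matching preserves independence [17, Theorem 39.13]. Hence $T[R_{U'}]$ is independent, a contradiction.

Thus $G$ is acyclic. Order $V$ so that $V-U$ comes first and $u<v$ for every arc $vu$ of $G$. Then each $e_v$ is spanned by $T_{<v}\subseteq A_{<v}$, so $r^<(R)=0$. Theorem 2.2 gives $|R|=r(R)\le4w$, a contradiction. □

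*Proof of Theorem 1.5.* Fix a linear order $\prec$ on $A$. The *greedy search* in $F\subseteq A$ starts from $W_0=\{s\}$. In step $i$ it takes the smallest arc $a_i\in F$ leaving $W_{i-1}$ and adds its head to obtain $W_i$. It stops when there is no such arc.

Suppose that an independent $1$-arborescence exists. Choose one, $T$, whose search sequence $(a_1,\dots,a_n)$ is lexicographically smallest, and let $W_0,\dots,W_n$ be the associated sets. An arc $e\in A$ is *early at step $i$* if it leaves $W_{i-1}$ and $e\prec a_i$. It is *early* if it is early at some step. No arc of $T$ is early.

**Claim 5.2.** *If $R'$ is a nonempty set of early arcs with distinct heads, then $T[R']$ is dependent.*

*Proof.* All arcs of $T[R']$ go forward in the order in which the search in $T$ reaches the vertices. Each vertex of $V$ has in-degree one, so $T[R']$ is a $1$-arborescence.

Let $i$ be the first step at which some $e\in R'$ is early. No arc of $R'$ has its head in $W_{i-1}$, so $a_1,\dots,a_{i-1}\in T[R']$. By the choice of $i$, the search in $T[R']$ begins with these arcs. It then takes an arc that is at most $e$, and hence smaller than $a_i$. The choice of $T$ implies that $T[R']$ is dependent. □

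Let $R$ be inclusionwise maximal among the independent sets of early arcs with distinct heads. By Lemma 5.1 and Claim 5.2, $|R|\le4w$. Let $Z(R)$ be the set of arcs that are spanned by $R$ or share a head with an arc of $R$. By maximality, $Z(R)$ contains every early arc.

Put $Q=T\cap Z(R)$. Since $T$ is independent and has one arc in each in-star, $|Q|\le2|R|\le8w$. The set $(A-Z(R))\cup Q$ contains $T$ and contains no early arc. By induction on the steps, the greedy search in this set returns $T$.

The algorithm runs the greedy search in $(A-Z(R))\cup Q$ for all $R,Q\subseteq A$ with $|R|\le4w$ and $|Q|\le8w$. It tests whether each result is an independent $1$-arborescence. There are at most $(m+1)^{12w}$ pairs, and one of them succeeds whenever a solution exists. □

### 5.2 Additive violation

*Proof of Theorem 1.6.* (a) Fix a linear order on $V$. For $\nu\in\mathbb Z_{\ge0}^V$ with $\sum_v\nu(v)\le4w$, let $\mathcal N_\nu$ be the decomposable matroid with rank function
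$$S\mapsto\sum_{v\in V}\min\{|S_v|,\ r(S_v\mid A_{<v})+\nu(v)\}.$$
Its summand at $v$ is the union of $(\mathcal M_2/A_{<v})|A_v$ and a uniform matroid.

If $B$ is independent in $\mathcal M_2$, put $\nu(v)=|B_v|-r(B_v\mid A_{<v})$. Then $B$ is independent in $\mathcal N_\nu$, and $\sum_v\nu(v)=|B|-r^<(B)\le4w$ by Theorem 2.2. Conversely, if $B$ is independent in some $\mathcal N_\nu$, then $r(B)\ge r^<(B)\ge|B|-4w$.

Apply Theorem 1.1 to each of the at most $(n+1)^{4w}$ matroids $\mathcal N_\nu$. The lightest packing found has weight at most $\mathrm{OPT}$ and nullity at most $4w$.

(b) Let $\ell=\lfloor w/2\rfloor$. If $k=1$, use construction (a) of Section 4.2. If $k\ge2$, use construction (b) with zero weights. Take $\ell$ copies of the construction that share only $s$, and let $E^i$ be the $i$-th copy of $E$. Give the $i$-th copy the matroid $\mathcal M_{\mathcal H-\{H_i\}}$, where $H_1,\dots,H_\ell$ are chosen independently and uniformly from the respective copies of $\mathcal H$. The direct sum of these matroids has coupling at most $2\ell\le w$, and it has an independent $k$-arborescence that is admissible in every copy.

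Any $k$-arborescence $B$ of weight at most $\mathrm{OPT}$ is therefore admissible in every copy. If its nullity is less than $\ell$, then it is independent in some copy $i$. By $(*)$ it contains $H_i$. Since $H_i$ is a base of $E^i$, we get $B\cap E^i=H_i$.

Consider an algorithm that makes at most $N$ queries. Fix its random bits, and regard its output as one more query. Until it queries a set $S$ with $S\cap E^i=H_i$ for some $i$, it receives the same answers as it would with $\mathcal M_{\mathcal H}$ in every copy. Up to that point it follows a sequence of queries that does not depend on $H_1,\dots,H_\ell$. Its success probability is thus at most $\ell(N+1)/2^t$. Since $n\le5\ell t$ and $\ell$ is fixed, success probability $2/3$ requires $N=2^{\Omega(n)}$. □
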